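# Sharp Truncation of Physical Realizability Conditions for Infinite Chains of Linear Quantum Systems with Mutually Commuting Links, and Lower Bounds for Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider translation invariant networks of linear quantum stochastic systems with $n$ variables per site and nearest neighbour field coupling, assuming that the fields sent in different directions commute. In the thermodynamic limit, commutativity of the state and output of a site is equivalent to an infinite sequence of matrix equations. Vladimirov and Petersen truncated this sequence after $n-1$ terms. We show that this is insufficient and find the exact truncation point for chains. If each link carries at most $c$ classical signals in addition to its boson fields, then the first $\sum_{k=1}^n\min(k,c+1)$ equations imply all the others, and none of them follows from its predecessors. This number ranges from $n$ to $n(n+1)/2$. In any fixed dimension $d\ge2$, at least a constant times $n^{d+1}$ terms are needed, even for passive optical cavities. When classical signals are allowed, a lower bound of the same order holds for the degree of any polynomial description of realizability on such lattices. A matching upper bound for $d\ge 2$ is not obtained.

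## I. Introduction

Periodic arrays of open quantum systems serve as models for quantum metamaterials, coupled cavities and atoms in optical lattices. However large such an array is, it is specified by the matrices of a single cell. It is therefore natural to ask for a finite list of equations for these matrices which decides whether the whole array has the required commutation relations.

For one linear quantum stochastic system, the answer is given by the physical realizability (PR) conditions of James, Nurdin and Petersen [1]. Vladimirov and Petersen [2] studied networks in which neighbouring systems exchange fields. They required that the canonical commutation relations (CCRs) of the dynamic variables be preserved, and that the variables of each site commute with its output. The second requirement leads to a sequence of matrix equations $G_p=0$, $p=1,2,\ldots$. Theorems 1 and 2 of [2] retain only those with $p\le n-1$, where $n$ is the state dimension of a site, by appeal to the Cayley–Hamilton theorem.

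However, $G_p$ is an average over spatial frequencies, and the characteristic polynomial depends on the frequency. The Cayley–Hamilton theorem therefore does not give a recurrence for $G_p$. The subsequent works [3], [4] use direct energy coupling between the sites, and [5, Theorem 3.1] treats outputs which leave the network. The PR conditions in those settings hold at each frequency separately, so the truncation problem does not arise. We know of no published bound which replaces $n-1$.

The present paper solves this problem for chains in the thermodynamic limit, under the assumption that the counterpropagating fields commute. The exact truncation point is

$$
h(n,c):=\sum_{k=1}^n\min(k,\,c+1), \tag{1}
$$

where $c$ bounds the number of classical signals in each link. Thus $h(n,0)=n$, and successive classical signals add $n-1,n-2,\ldots$ equations, up to the maximum $n(n+1)/2$. In each fixed dimension $d\ge2$, we prove that the truncation point grows at least as $n^{d+1}$, even without classical signals. If such signals are allowed, the same lower bound applies to the degree of any other system of polynomial equations describing realizability in this limit.

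The equation $G_p=0$ says that a signal does not return to its site of origin in $p+1$ steps. For nonnegative weights, this is a question about paths. Quadratic bounds are known for shortest paths in one-counter systems; see Deléage and Pierre [6] and Chistikov et al. [7]. Those results do not cover weights of both signs, where different paths can cancel, and our extremal chains exploit such cancellations. A related but different problem concerns constant terms of powers of a scalar Laurent polynomial [8], [9].

Section II specifies the networks, and Section III derives the sequence of PR equations. Section IV proves the upper bound for chains, and Section V shows that it is attained. Section VI gives the lower bounds for multidimensional lattices.

## II. Translation invariant networks with field-mediated coupling

We use the model of [2] in an arbitrary dimension $d\ge1$. Let $e_1,\ldots,e_d$ be the standard basis of $\mathbb Z^d$, and let $\ell$ range over the directions $\pm e_1,\ldots,\pm e_d$. For $d=1$, the directions are written as $\pm$.

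The site $k$ has a vector $x_k$ of $n$ self-adjoint variables, governed by the quantum stochastic differential equations

$$
\mathrm dx_k=Ax_k\,\mathrm dt+B\,\mathrm dw_k+E\,\mathrm du_k,\qquad
\mathrm dy_k=Cx_k\,\mathrm dt+D\,\mathrm dw_k \tag{2}
$$

with real coefficients. The vectors $u_k,y_k$ are partitioned by direction, and the sites are linked by $u_k^{\ell}=y_{k-\ell}^{\ell}$. The corresponding block rows of $C,D$ and block columns of $E$ are denoted by $C_\ell,D_\ell,E_\ell$. The quantum Wiener processes satisfy

$$
\mathrm dw_j\,\mathrm dw_k^{\mathrm T}=\delta_{jk}(I+iJ)\,\mathrm dt,
$$

where $J$ is real antisymmetric and $I+iJ\succcurlyeq0$. We call $J$ *canonical* if, up to a reordering of coordinates, $J=I\otimes\mathbf J$, where

$$
\mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$

At time zero, all states commute with all outputs, and

$$
[x_j,x_k^{\mathrm T}]=2i\delta_{jk}\Theta \tag{3}
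$$

for a real antisymmetric matrix $\Theta$.

The commutators of the output increments are specified by $\Lambda:=DJD^{\mathrm T}$. **Throughout the paper, the links in different directions are assumed to commute**, in the sense that

$$
\Lambda=\operatorname{diag}_\ell(\Lambda_\ell),\qquad \Lambda_\ell:=D_\ell JD_\ell^{\mathrm T}. \tag{4}
$$

For a chain whose matrices $E_\pm$ have full column rank, (4) follows from the condition $E_+D_+JD_-^{\mathrm T}E_-^{\mathrm T}=0$ of [2, Theorem 2].

Each $\Lambda_\ell$ is congruent to $\operatorname{diag}(I\otimes\mathbf J,0)$. A link therefore consists of conjugate pairs of field quadratures and $\dim\ker\Lambda_\ell$ further components. We refer to the latter as its *classical signals*.

Consider a fragment of side $N$ with periodic boundary conditions. Let $\mathbb U$ be the unit circle and $\mathbb U_N$ the set of $N$th roots of unity. For $z\in\mathbb U_N^d$, put $X_z:=\sum_kz^{-k}x_k$ in multi-index notation, and define $Y_z,W_z$ similarly. Then (2) becomes

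$$
\mathrm dX_z=\mathcal A_zX_z\,\mathrm dt+\mathcal B_z\,\mathrm dW_z,\qquad
\mathrm dY_z=CX_z\,\mathrm dt+D\,\mathrm dW_z,
$$

where

$$
\mathcal A_z:=A+EK_zC,\qquad \mathcal B_z:=B+EK_zD,\qquad K_z:=\operatorname{diag}_\ell(z^{-\ell}I).
$$

The network is *stable* if $\mathcal A_z$ is Hurwitz for all $z\in\mathbb U^d$.

## III. Physical realizability in the thermodynamic limit

We say that the network is *PR in the thermodynamic limit* if every periodic fragment preserves (3), and $[x_k(t),y_k(t)^{\mathrm T}]\to0$ as $N\to\infty$ for every $t\ge0$. When (3) is preserved, this commutator is a numerical matrix which does not depend on $k$, as (8) below shows.

This property is necessary for the commutation relations of [2] to hold on all large fragments. It is weaker than that requirement, because it disregards signals which travel all the way around a fragment.

Let $\operatorname{CT}$ denote the constant term of a Laurent polynomial in $z$, and put

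$$
G_p:=\operatorname{CT}\big(\mathcal A_z^pEK_z\Lambda\big),\qquad p\ge0. \tag{5}
$$

Note that $G_0=0$. The following lemma is the commutator calculation of [2], without the truncation.

**Lemma 1.** *Under (4), the network is PR in the thermodynamic limit if and only if*

$$
A\Theta+\Theta A^{\mathrm T}+BJB^{\mathrm T}+E\Lambda E^{\mathrm T}=0,\qquad
\Theta C^{\mathrm T}+BJD^{\mathrm T}=0, \tag{6}
$$

*and $G_p=0$ for all $p\ge1$. The equations (6) alone ensure that every fragment preserves (3).*

*Proof.* Write $\dagger$ for the transposed entrywise adjoint. For $z,z'\in\mathbb U_N^d$, the quantum Ito formula gives

$$
\begin{aligned}
\tfrac{\mathrm d}{\mathrm dt}[X_z,X_{z'}^\dagger]&=\mathcal A_z[X_z,X_{z'}^\dagger]+[X_z,X_{z'}^\dagger]\mathcal A_{z'}^*+2iN^d\delta_{zz'}\mathcal B_zJ\mathcal B_z^*,\\
\tfrac{\mathrm d}{\mathrm dt}[X_z,Y_{z'}^\dagger]&=\mathcal A_z[X_z,Y_{z'}^\dagger]+[X_z,X_{z'}^\dagger]C^{\mathrm T}+2iN^d\delta_{zz'}\mathcal B_zJD^{\mathrm T}.
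\end{aligned}
$$

Hence (3) is preserved if and only if $\mathcal A_z\Theta+\Theta\mathcal A_z^*+\mathcal B_zJ\mathcal B_z^*=0$ on $\mathbb U_N^d$. Put $F:=\Theta C^{\mathrm T}+BJD^{\mathrm T}$. Since $K_z\Lambda K_z^*=\Lambda$ by (4), this condition reads

$$
A\Theta+\Theta A^{\mathrm T}+BJB^{\mathrm T}+E\Lambda E^{\mathrm T}+FK_z^*E^{\mathrm T}-EK_zF^{\mathrm T}=0. \tag{7}
$$

When it holds, solving the second differential equation and inverting the Fourier transform yields

$$
[x_k(t),y_k(t)^{\mathrm T}]=2i\sum_{p=0}^\infty\frac{t^{p+1}}{(p+1)!}\,\frac1{N^d}\sum_{z\in\mathbb U_N^d}\mathcal A_z^p(F+EK_z\Lambda). \tag{8}
$$

The $p$th average equals the corresponding constant term when $N>p+1$. The averages grow at most exponentially in $p$, uniformly in $N$, so the limit can be taken term by term. It vanishes for all $t$ if and only if all these constant terms vanish. The term with $p=0$ is $F$. Once $F=0$, the remaining terms are the matrices $G_p$, and (7) reduces to the first equation in (6). ∎

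We call a network *admissible* if it satisfies (4) and (6). Its *return index* is

$$
\nu:=\min\{p\ge1:\ G_p\ne0\},
$$

with $\nu=\infty$ if there is no such $p$. If $\nu<\infty$, then (8) shows that every fragment with $N\ge\nu+2$ has

$$
[x_k(t),y_k(t)^{\mathrm T}]=\frac{2i\,t^{\nu+1}}{(\nu+1)!}\,G_\nu+O(t^{\nu+2}),\qquad t\to0. \tag{9}
$$

For an admissible chain, the equations of [2, Theorem 2] reduce to $G_1=\cdots=G_{n-1}=0$. Any such chain with $n\le\nu<\infty$ is therefore a counterexample to their sufficiency. The correct truncation point is the largest finite value of $\nu$.

To construct examples, we prescribe the matrices in (5) and then add noise so as to satisfy (6). The idea of adding noise comes from [1].

**Lemma 2.** *Let $A,C,E,\Theta$ be given, and let each $\Lambda_\ell$ be a direct sum of blocks $\mathbf J$ and zeros. Then there are $B,D$ and a canonical $J$, with $DD^{\mathrm T}=I$ and $DJD^{\mathrm T}=\Lambda$, which make the network admissible. They depend on $E$ only through $E\Lambda E^{\mathrm T}$. Replacing $A$ with $A-\gamma I$ beforehand does not change $\nu$, and makes the network stable if $\gamma$ is large.*

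*Proof.* Take a separate noise mode for each block $\mathbf J$ and for each zero row of $\Lambda$, and let $J_1$ be the canonical matrix of these modes. Let $D_1$ select both quadratures of each mode of the first kind and one quadrature of each mode of the second kind. Then $D_1D_1^{\mathrm T}=I$ and $D_1J_1D_1^{\mathrm T}=\Lambda$. Put

$$
B_1:=\Theta C^{\mathrm T}D_1J_1,\qquad
\Xi:=A\Theta+\Theta A^{\mathrm T}+B_1J_1B_1^{\mathrm T}+E\Lambda E^{\mathrm T},
$$

$$
B:=\begin{bmatrix}B_1&I_n&\tfrac12\Xi\end{bmatrix},\qquad
D:=\begin{bmatrix}D_1&0&0\end{bmatrix},\qquad
J:=\operatorname{diag}(J_1,\ \mathbf J\otimes I_n).
$$

Since $\Xi^{\mathrm T}=-\Xi$ and $J_1^2=-I$, we have $BJB^{\mathrm T}=B_1J_1B_1^{\mathrm T}-\Xi$ and $BJD^{\mathrm T}=-\Theta C^{\mathrm T}$. This gives (6).

The shift of $A$ replaces $G_p$ with $\sum_{j\le p}\binom pj(-\gamma)^{p-j}G_j$, which preserves the first nonzero index. Stability follows from the boundedness of $\mathcal A_z$ on $\mathbb U^d$. ∎

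## IV. An upper bound for one-dimensional chains

Let $d=1$. With $\zeta:=1/z$, $L:=E_-C_-$ and $R:=E_+C_+$, the matrix $\mathcal A_z$ takes the form

$$
T(\zeta):=\zeta^{-1}L+A+\zeta R. \tag{10}
$$

By (4), $G_p$ consists of two blocks, one for each direction. The rightward block is

$$
\operatorname*{Res}_{\zeta=0}\,T(\zeta)^pV,\qquad V:=E_+\Lambda_+. \tag{11}
$$

If $T^{p-1}V$ is a polynomial, then $T^pV$ has at most a simple pole at zero. Hence the residues (11) vanish for $p=1,\ldots,q$ if and only if $TV,\ldots,T^qV$ are polynomials. The problem is thus to find how late the first pole can appear.

The next lemma uses an ascending chain of modules, in the spirit of the lattice saturation method of Gérard and Levelt [10].

**Lemma 3.** *Let $L,A,R\in\mathbb R^{n\times n}$ with $\operatorname{rank}R\le c$, and let $v\in\mathbb R^n$. If $v_p:=T^pv$ is a polynomial in $\zeta$ for all $p\le h(n,c)$, then it is a polynomial for all $p$.*

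*Proof.* Assume that $v\ne0$, and write $h:=h(n,c)$. Let $r\le n$ be the dimension of the span of all the $v_p$ over the field $\mathbb R(\zeta)$. Then $v_0,\ldots,v_{r-1}$ form a basis of this span.

The exterior products $\Delta_k:=v_0\wedge\cdots\wedge v_{k-1}$ satisfy

$$
\Delta_{k+1}=v\wedge\big((\textstyle\bigwedge^kT)\Delta_k\big).
$$

The entries of $\bigwedge^kT$ are the minors of $T$ of order $k$. Expand such a minor by multilinearity in its columns. Any term with more than $c$ columns from $\zeta R$ vanishes, so the minor contains no power of $\zeta$ above $\min(k,c)$. Consequently, $\Delta_r$ is a nonzero polynomial vector of degree at most

$$
\beta:=\sum_{k=1}^{r-1}\min(k,c).
$$

By (1), $r+\beta=h(r,c)\le h$.

Let $\mathcal O$ be the ring of real rational functions which are regular at zero. It is a discrete valuation ring. For $r-1\le p\le h$, the module

$$
\mathcal M_p:=\mathcal Ov_0+\cdots+\mathcal Ov_p
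$$

is contained in $\mathcal O^n$ and is free of rank $r$. Let $\sigma_p\ge0$ be the order of vanishing at zero of the exterior product of a basis of $\mathcal M_p$. This order does not depend on the basis, and $\sigma_{r-1}\le\deg\Delta_r\le\beta$.

If $\mathcal M_p\ne\mathcal M_{p+1}$, then the matrix expressing a basis of $\mathcal M_p$ through a basis of $\mathcal M_{p+1}$ is not invertible over $\mathcal O$. Its determinant vanishes at zero, and so $\sigma_{p+1}<\sigma_p$. Therefore the $\beta+1$ inclusions

$$
\mathcal M_{r-1}\subseteq\mathcal M_r\subseteq\cdots\subseteq\mathcal M_{r+\beta}
$$

cannot all be strict.

If $\mathcal M_p=\mathcal M_{p+1}$, then $T\mathcal M_p\subseteq\mathcal M_p$, and every $v_j$ belongs to $\mathcal O^n$. A Laurent polynomial which is regular at zero is a polynomial. ∎

The matrix $R$ of a chain can have any rank. However, the part of $R$ which is carried by boson fields can be removed without affecting the first pole.

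**Theorem 1.** *Suppose a chain satisfies (4) and $\dim\ker\Lambda_\pm\le c$. Then it is PR in the thermodynamic limit if and only if (6) holds and*

$$
G_p=0,\qquad p=1,\ldots,h(n,c). \tag{12}
$$

*In particular, the range $p\le n(n+1)/2$ suffices for every chain satisfying (4).*

*Proof.* By Lemma 1, it is enough to show that (12) implies $G_p=0$ for all $p$. Reflection of the chain interchanges the two blocks of $G_p$, so we consider only (11).

Let $\Pi$ be the orthogonal projector onto $\ker\Lambda_+$. Since $\Lambda_+$ is antisymmetric, the range of $I-\Pi$ is that of $\Lambda_+$. Hence $(I-\Pi)C_+=\Lambda_+Z$ for a real matrix $Z$, and

$$
R=R_0+VZ,\qquad R_0:=E_+\Pi C_+,\qquad \operatorname{rank}R_0\le c.
$$

For $T_0:=\zeta^{-1}L+A+\zeta R_0$, telescoping gives

$$
T^pV-T_0^pV=\sum_{j=0}^{p-1}\big(T_0^{p-1-j}V\big)\,\zeta Z\,\big(T^jV\big).
$$

By induction on $q$, the matrices $T^pV$ are polynomials for all $p\le q$ if and only if the same is true of $T_0^pV$. By (12), this holds for $q=h(n,c)$. Lemma 3, applied to $T_0$ and each column of $V$, extends it to every $q$. ∎

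## V. Chains which attain the bound

We obtain the matrix (10) by first constructing one of its eigenvectors along a rational curve. The idea of recovering a matrix from its spectral curve and eigenvector bundle is classical; see van Moerbeke and Mumford [11] and Beauville [12]. The construction below needs only linear algebra.

**Lemma 4.** *Let $n\le\mu\le h(n,c)$. Then there are $L,A,R\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$, with $\operatorname{rank}L\le1$ and $\operatorname{rank}R\le c$, such that $T^pv$ is a polynomial for $p<\mu$ and has a pole at zero for $p=\mu$.*

*Proof.* *Step 1: spaces of polynomials.* The polynomial

$$
\omega(s):=\frac{(1+s)^{n+1}-1-(n+1)s}{s}
$$

has degree $n$ and vanishes at zero. The products $s^j\omega^a$, with $0\le j<n$ and $a\ge0$, have the degrees $na+j$ and so form a basis of $\mathbb R[s]$.

List the pairs $(a,j)$ with $0\le a\le j<n$ in lexicographic order, and select the first $\mu$ of them. There are $n$ pairs with $a=0$ and $h(n,c)$ pairs with $a\le c$. Hence all pairs with $a=0$ are selected, and every selected pair has $a\le c$.

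For each $j$, the selected pairs are those with $0\le a<b_j$, for some $b_j\ge1$. These numbers satisfy

$$
b_0=1,\qquad b_j\le b_{j-1}+1\ \ (j\ge1),\qquad b_j\le b_{j-1}\ \ (j>c). \tag{13}
$$

Indeed, if $(a,j)$ is selected and $a\ge1$, then so is $(a-1,j-1)$. If $(a,j)$ is selected and $j>c$, then $a<j$, and $(a,j-1)$ is also selected.

For $k\ge0$, define

$$
\mathcal P_k:=\operatorname{span}\{s^j\omega^a:\ 0\le j<n,\ 0\le a<b_j+k\},\qquad
\mathcal S_k:=\mathcal P_k\cap s^\mu\mathbb R[s].
$$

Clearly $\omega\mathcal P_k\subseteq\mathcal P_{k+1}$. Also,

$$
g\in\mathcal P_k,\quad g(0)=0\qquad\Longrightarrow\qquad g/s\in\mathcal P_{k+1}. \tag{14}
$$

To see this, note that $g(0)$ is the coefficient of the basis element $1$. For the basis elements with $j\ge1$, the claim follows from (13). For those with $j=0$ and $a\ge1$, it follows from $\deg(\omega/s)<n$.

*Step 2: $\mathcal S_0=\{0\}$.* With $\tau:=1+s$, a selected pair gives

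$$
s^j\omega^a=(\tau-1)^{j-a}\big(\tau^{n+1}-(n+1)\tau+n\big)^a.
$$

This is a linear combination of powers $\tau^{na'+j'}$ with $0\le a'\le a$ and $a'\le j'\le j$. All such pairs $(a',j')$ are selected. Thus $\mathcal P_0$ lies in the span of $\mu$ distinct powers of $\tau$.

Suppose a combination of these powers vanishes to order $\mu$ at $\tau=1$. Applying $(\tau\,\mathrm d/\mathrm d\tau)^k$ at $\tau=1$, for $0\le k<\mu$, gives a homogeneous Vandermonde system for its coefficients. Hence the combination is zero.

*Step 3: the matrices.* Since $\dim\mathcal P_0=\mu$, Step 2 shows that $\mathcal P_0$ is a complement of $s^\mu\mathbb R[s]$ in $\mathbb R[s]$. There are therefore unique polynomials $f_0,\ldots,f_{n-1}\in\mathcal S_1$ with

$$
f_j-s^j\omega^{b_j}\in\mathcal P_0. \tag{15}
$$

We have $\omega^af_j\equiv s^j\omega^{b_j+a}$ modulo $\mathcal P_a$. Hence the polynomials $\omega^af_j$ with $0\le a<k$ form a basis of $\mathcal P_k$ modulo $\mathcal P_0$. They belong to $\mathcal S_k$, and $\mathcal S_k\cap\mathcal P_0=\{0\}$, so they form a basis of $\mathcal S_k$.

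By (14) and $\omega(0)=0$, each $\omega f_j/s$ belongs to $\mathcal S_3$. Therefore the column $f:=(f_j)_{0\le j<n}$ satisfies

$$
\frac\omega s\,f=(L+\omega A+\omega^2R)f \tag{16}
$$

for unique real matrices $L,A,R$. Equivalently, $T(\omega)f=f/s$.

*Step 4: the ranks.* Let $j=0$ or $j>c$. Then (13)–(15) give $f_j/s\in\mathcal P_1$. Thus $\omega f_j/s\in\mathcal S_2$, and the $j$th row of $R$ is zero. This proves $\operatorname{rank}R\le c$.

Let $\rho\in\mathbb R^n$ be the coefficient of $s^\mu$ in $f$. If $\xi^{\mathrm T}\rho=0$, then $\xi^{\mathrm T}f$ is divisible by $s^{\mu+1}$, so that $\xi^{\mathrm T}f/s\in\mathcal S_2$. Hence $\omega\,\xi^{\mathrm T}f/s$ is a combination of the $\omega f_j$ and $\omega^2f_j$ alone, and (16) gives $\xi^{\mathrm T}L=0$. Therefore the range of $L$ lies in $\mathbb R\rho$.

Moreover, $\rho\ne0$. Otherwise $L=0$, and (16) becomes $f=s(A+\omega R)f$. This is impossible for $f\ne0$, since the right-hand side vanishes at zero to a higher order than $f$.

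*Step 5: the first pole.* The products $s^j\omega^a$, with $0\le j<n$ and $a\in\mathbb Z$, form a basis of the ring $\mathbb R[s,1/\omega]$, which contains $1/s$. Define a linear map on this ring by

$$
\pi(s^j\omega^a):=\delta_{j0}\,\zeta^a.
$$

Then $\pi(\omega^{\pm1}g)=\zeta^{\pm1}\pi(g)$. If $g$ is a polynomial, then $\pi(g)$ is a polynomial with constant term $g(0)$.

From (15), $b_0=1$ and $f(0)=0$, we obtain $\pi(f)=\zeta v$, where $v:=(1,0,\ldots,0)^{\mathrm T}$. Applying $\pi$ to the identity $T(\omega)^pf=s^{-p}f$ gives

$$
\zeta\,T(\zeta)^pv=\pi(s^{-p}f).
$$

For $p\le\mu$, the right-hand side is a polynomial. Its constant term is zero for $p<\mu$ and equals $\rho\ne0$ for $p=\mu$. ∎

**Theorem 2.** *Let $n\ge1$, $c\ge0$ and $1\le\mu\le h(n,c)$, and let $\Theta$ be any real antisymmetric matrix of order $n$. Then there is a stable admissible chain, with canonical $J$ and $\dim\ker\Lambda_\pm\le c$, whose return index is $\mu$. Hence none of the equations (12) follows from (4), (6) and the equations preceding it.*

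*Proof.* If $\mu\ge n$, take $L,A,R,v$ from Lemma 4. If $\mu<n$, apply that lemma in dimension $\mu$ with $c=0$, and pad the result with zeros.

Write $R=R_1R_2$, where $R_1$ has $c$ columns, and $L=\rho\eta^{\mathrm T}$ with $\rho,\eta\in\mathbb R^n$. For the rightward link, put

$$
E_+:=\begin{bmatrix}v&0&R_1\end{bmatrix},\qquad
C_+:=\begin{bmatrix}0_{2\times n}\\R_2\end{bmatrix},\qquad
\Lambda_+:=\operatorname{diag}(\mathbf J,0_{c\times c}).
$$

Then $E_+C_+=R$, and the only nonzero column of $E_+\Lambda_+$ is $v$. The block (11) is thus first nonzero at $p=\mu$.

If $c\ge1$, put $E_-:=\rho$, $C_-:=\eta^{\mathrm T}$ and $\Lambda_-:=0$. The leftward block of every $G_p$ then vanishes.

If $c=0$, put $E_-:=[\rho\ \ 0]$, $C_-:=[\eta\ \ 0]^{\mathrm T}$ and $\Lambda_-:=\mathbf J$. In this case $R=0$, so $z\mathcal A_z^p$ contains only positive powers of $z$. The leftward block again vanishes.

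In both cases, Lemma 2 completes these data to a stable admissible chain with $\nu=\mu$. ∎

The cancellations can be checked by hand in a small example. For $n=3$, $c=2$ and $\mu=6$, the construction also works with the simpler polynomial $\omega=s+s^2+s^3$. It gives

$$
T(\zeta)=\begin{bmatrix}1&1-3/\zeta&0\\ \zeta&-2+1/\zeta&-1\\ 1&\zeta-3/\zeta&1\end{bmatrix},\qquad v=\begin{bmatrix}1\\0\\0\end{bmatrix}.
$$

The vectors $Tv,\ldots,T^5v$ are

$$
\begin{bmatrix}1\\ \zeta\\1\end{bmatrix},\quad
\begin{bmatrix}\zeta-2\\-\zeta\\ \zeta^2-1\end{bmatrix},\quad
\begin{bmatrix}1\\0\\ \zeta\end{bmatrix},\quad
\begin{bmatrix}1\\0\\ \zeta+1\end{bmatrix},\quad
\begin{bmatrix}1\\-1\\ \zeta+2\end{bmatrix},
$$

whereas $T^6v$ has the residue $(3,-1,3)^{\mathrm T}$.

For $\mu\ge n$, the chains of Theorem 2 satisfy all the equations of [2, Theorem 2]. By (9), they nevertheless violate state-output commutativity on every ring with $N\ge\mu+2$. The conditions of [2] for preserving (3), and the formula for the mean square cost in [2, Theorem 3], are not affected.

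## VI. Multidimensional lattices

Without classical signals, $n$ equations suffice for a chain. On a lattice, a signal can instead return after a long journey along nearly opposite directions. We realize this with a graph which extends the familiar two-cycle example for counter systems [6], [7, Example 2.5]. An additional requirement here is to exclude early returns from *every* starting edge.

Fix $d\ge2$ and an integer $q\ge3$. Each edge of our directed graph is labelled by a direction, called its *step*. Take disjoint cycles $\Gamma_1,\ldots,\Gamma_d$, each with a base vertex, as follows.

- $\Gamma_1$ has $q-1$ steps $e_1$ and one step $-e_2$.
- For $1<\alpha<d$, the cycle $\Gamma_\alpha$ has $q$ steps $e_\alpha$ and one step $-e_{\alpha+1}$.
- $\Gamma_d$ has one step $e_d$, $q$ steps $-e_1$, and $q-1$ steps $-e_\alpha$ for each $1<\alpha<d$.

In $\Gamma_{d-1}$, the base vertex is chosen not to be an endpoint of the edge with step $-e_d$. For each $\alpha<d$, a path of $q+2$ steps $e_d$, called a *bridge*, leads from the base of $\Gamma_\alpha$ to that of $\Gamma_{\alpha+1}$.

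The resulting graph $\mathcal G$ has $(d-1)(3q+1)+1$ vertices, and $d-1$ more edges than vertices. A nonempty walk is *balanced* if its steps sum to zero. It need not end at its starting vertex.

**Lemma 5.** *Put $H:=(d-1)(q+2)$. There is exactly one balanced walk from the base of $\Gamma_1$ to the base of $\Gamma_d$, and it goes around $\Gamma_1$ exactly $Hq^{d-1}$ times. Every balanced walk in $\mathcal G$ has more than $q^{d+1}+1$ edges.*

*Proof.* A walk between the two bases is determined by its numbers of turns $r_\alpha$ around the cycles $\Gamma_\alpha$. It is balanced if and only if

$$
(q-1)r_1=qr_d,\qquad
qr_\alpha=r_{\alpha-1}+(q-1)r_d\ \ (1<\alpha<d),\qquad
r_{d-1}=r_d+H.
$$

The last two relations give $r_\alpha=r_d+Hq^{d-1-\alpha}$ for $\alpha<d$. The first then gives $r_d=(q-1)Hq^{d-2}$. This is a solution in positive integers, with $r_1=Hq^{d-1}$.

Now consider any balanced walk, and suppose it crosses no bridge completely. Then it uses edges of at most one cycle. Each of its steps must occur together with the opposite step, and no cycle contains two opposite steps. Hence the walk consists only of bridge edges and the edge of $\Gamma_{d-1}$ with step $-e_d$, and it contains both kinds. This is impossible, because the only edges adjacent to the latter have step $e_{d-1}$. So the walk crosses a bridge.

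Define a linear functional $\phi$ on $\mathbb Z^d$ by $\phi(e_\alpha):=q^{\alpha-1}$. Its sum along the walk is zero, and the contributions to this sum are as follows.

- The bridge edges contribute at least $(q+2)q^{d-1}$.
- A full turn around $\Gamma_1$ contributes $-1$, and a full turn around any other cycle contributes $0$.
- There are at most two incomplete turns, at the two ends of the walk. Each contributes at least $-q^{d-1}$.

The walk therefore makes at least $q^d$ full turns around $\Gamma_1$. Each turn has $q$ edges, and the bridge adds $q+2$ more. ∎

**Theorem 3.** *Let $d\ge2$, and let $n\ge20d-18$ be even. There is a stable admissible network, with $n/2$ passive optical cavities per site and no classical signals, whose return index satisfies*

$$
\left\lfloor\frac{n-2d}{6(d-1)}\right\rfloor^{d+1}<\nu<\infty.
$$

*Proof.* Let $q$ be the integer part in the statement, so that $q\ge3$. Add isolated vertices to $\mathcal G$ until it has $n/2$ vertices. Assign a cavity to each vertex and a boson field to each edge. The field of an edge with step $\ell$ leaves its tail cavity at site $k$ and enters its head cavity at site $k+\ell$.

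More precisely, let $P$ and $Q$ be the vertex-by-edge $0$–$1$ matrices which mark the tails and the heads of the edges. All in-degrees and out-degrees are at most two, so the diagonal matrix $6I-PP^{\mathrm T}-QQ^{\mathrm T}$ is positive definite. Let $S$ be its square root; it describes additional losses. Put

$$
A:=-3I_n,\quad B:=-[P\ \ S]\otimes I_2,\quad C:=P^{\mathrm T}\otimes I_2,\quad D:=[I\ \ 0],\quad E:=-Q\otimes I_2,
$$

with $\Theta$ and $J$ of the form $I\otimes\mathbf J$. Then $\Lambda=I\otimes\mathbf J$ is nonsingular, and (6) follows from $PP^{\mathrm T}+S^2+QQ^{\mathrm T}=6I$.

Write $K_z=\widehat K_z\otimes I_2$ and $\Phi_z:=Q\widehat K_zP^{\mathrm T}$, so that

$$
\mathcal A_z=-(3I+\Phi_z)\otimes I_2.
$$

On $\mathbb U^d$, the absolute row sums of $\Phi_z$ are at most two. Hence the network is stable.

As in Lemma 2, the scalar matrix $A$ does not affect $\nu$. Thus $\nu$ is the least $p$ for which $\operatorname{CT}(\Phi_z^pQ\widehat K_z)\ne0$. An entry of this matrix counts the balanced walks of length $p+1$ with a given first edge and a given last vertex. Therefore $\nu+1$ is the length of the shortest balanced walk, and Lemma 5 applies. ∎

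In particular, the range $p\le n-1$ proposed for the square lattice in [2, Section VI] has to grow at least cubically in $n$ if it is to serve for all large fragments.

Theorem 3 concerns the particular equations $G_p=0$. If classical signals are allowed, high degree cannot be avoided by choosing other equations.

**Theorem 4.** *Let $d\ge2$, $q\ge3$ and $n=6(d-1)(2q+1)+12$, and let $\Theta$ be any real antisymmetric matrix of order $n$. There is a stable admissible network, with classical signals and canonical $J$, which has the following two properties.*

1. *It is not PR in the thermodynamic limit.*
2. *It satisfies every polynomial equation of degree at most $2q^{d+1}$ in the entries of $A,B,C,D,E$ which holds for all admissible networks that have the same dimensions, $\Theta$ and $J$ and are PR in the thermodynamic limit.*

*Proof.* Subdivide each edge of $\mathcal G$ into two edges, both with the original step. Attach an entry path with steps $e_1,e_2$ leading to the base of $\Gamma_1$, and an exit path with steps $-e_1,-e_2$ leading from the base of $\Gamma_d$. The new graph has $(d-1)(6q+3)+6=n/2$ vertices.

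Consider a walk which begins with the first entry edge. At a vertex of the original graph, its displacement is congruent to $e_1+e_2$ modulo $2$. At a subdividing vertex, or in the middle of the entry or exit path, the sum of the coordinates of its displacement is odd. The walk can therefore be balanced only at the end of the exit path. By Lemma 5, there is exactly one such balanced walk. The number of its steps in the subdivided cycle $\Gamma_1$ is

$$
\kappa:=2Hq^d>2q^{d+1}.
$$

Give each edge $\varepsilon$ a weight $M_\varepsilon\in\mathbb R^{2\times2}$. On the subdivided cycle $\Gamma_1$, the weight is

$$
M(\lambda):=\begin{bmatrix}2\lambda&-1\\1&0\end{bmatrix},\qquad\lambda\in\mathbb R.
$$

On the entry and exit paths it is $\operatorname{diag}(1,0)$, and elsewhere it is $I_2$. With the incidence matrices $P,Q$ of the new graph, put

$$
A:=-\gamma I_n,\qquad C:=P^{\mathrm T}\otimes I_2,\qquad E(\lambda):=(Q\otimes I_2)\operatorname{diag}_\varepsilon(M_\varepsilon).
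$$

Choose $\gamma$ large enough to give stability for all $|\lambda|\le1$. Let $\Lambda$ have the block $\mathbf J$ on the first entry edge and zero blocks elsewhere.

The matrix $E(\lambda)\Lambda E(\lambda)^{\mathrm T}$ does not depend on $\lambda$. Hence Lemma 2 supplies $B,D,J$ which make the network admissible for every $\lambda$. These networks form a straight line in the space of coefficients.

Only walks beginning with the first entry edge contribute to $\operatorname{CT}\big((EK_zC)^pEK_z\Lambda\big)$. The product of the weights along the unique balanced one is

$$
\operatorname{diag}(1,0)\,M(\lambda)^\kappa\operatorname{diag}(1,0)=U_\kappa(\lambda)\operatorname{diag}(1,0),
$$

where $U_\kappa$ is the Chebyshev polynomial of the second kind. The scalar matrix $A$ does not affect $\nu$. Thus the network is PR in the thermodynamic limit if and only if $U_\kappa(\lambda)=0$.

This happens at the $\kappa$ distinct points $\lambda=\cos\frac{\pi j}{\kappa+1}$, $j=1,\ldots,\kappa$. A polynomial of degree less than $\kappa$ which vanishes at these networks vanishes on the whole line. Since $U_\kappa(1)=\kappa+1\ne0$, the network with $\lambda=1$ has both properties. ∎

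For every $n$ and $d$, some finite truncation does exist. Indeed, each column of $G_p$ is a polynomial in $A$, the matrices $E_\ell C_\ell$ and one column of $E\Lambda$, so Hilbert's basis theorem applies. Theorems 1 and 2 determine the truncation point for $d=1$. Whether its order of growth is exactly $n^{d+1}$ for $d\ge2$ is not settled here.
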